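\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=.9in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\dc}{d_{\mathrm c}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\xnp}{\mathbf X(n,\mathbf p)}

\title{\bf Sharp Limit Theorems for Critical Simplex Counts in\\ Dense Random Simplicial Complexes}
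\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic joint distribution of the numbers of critical simplices of the lexicographical matching on a dense multi-parameter random simplicial complex. The answer depends on the number $q$ of leading parameters that equal one. For $q\ge1$ we improve the convex set bound $n^{-(q+2)/8}$ stated by Tem\v{c}inas, Nanda and Reinert to the optimal order $n^{-q/2}$. When the other parameters lie in $(0,1)$, the same rate holds in total variation, together with a local limit theorem. For $q=0$ the previously stated central limit theorem fails. We identify the true limit, which can be singular continuous, and we show that for parameters in $(0,1)$ the counts are conditionally normal, with total variation error $O(n^{-1/2})$.
\end{abstract}

\section{Introduction}

Random simplicial complexes serve as null models in topological data analysis, and using them requires the distribution of statistics that can be computed from data. In the multi-parameter model $\xnp$, an $i$-simplex whose boundary is present is filled in with probability $p_i$. Tem\v{c}inas, Nanda and Reinert \cite{TNR} proposed to test this model through the numbers of simplices left unpaired by the lexicographical matching of discrete Morse theory. These \emph{critical} simplices also determine the size of the reduced chain complex from which homology is computed.

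Suppose that $\mathbf p$ does not depend on $n$, and that $p_1=\dots=p_q=1>p_{q+1}$. The integer $q\ge0$ is called $k'$ in \cite{TNR}. The part of their main theorem on which the test rests \cite[Theorem 1.2(2)]{TNR} asserts a multivariate normal approximation for the critical simplex counts, with error $O(n^{-(q+2)/8})$ on convex sets and $O(n^{-(q+2)/2})$ for smooth test functions. This paper has three aims:
\begin{enumerate}
\item to find the exact order of the error on convex sets;
\item to pass from convex sets to arbitrary sets with no loss in the rate;
\item to find the correct approximation when the edges are random, that is, when $q=0$.
\end{enumerate}

\subsection*{Main results}

Fix $q\ge0$ and $d\ge1$, and put $K=q+d$. We assume throughout that
\[
p_1=\dots=p_q=1,\qquad p:=p_{q+1}\in(0,1),\qquad p_i>0\quad(i\le K+1).
\]
We call $\mathbf p$ \emph{strict} if also $p_i<1$ for $q<i\le K+1$. Let $T_k$ be the number of critical simplices of dimension $k$, and let $T=(T_{q+1},\dots,T_K)$ have mean $\mu$ and covariance matrix $V$. We write $\dc$ and $\dtv$ for the supremum of the difference between two laws over convex sets and over all Borel sets, respectively. The law $\cN_\ZZ(\mu,V)$ is obtained from the normal law $\cN(\mu,V)$ by rounding each coordinate to the nearest integer.

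\begin{theorem}\label{thm:A}
Let $q\ge1$. There are constants $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item The limiting correlation matrix of $T$ is positive definite, and
\[\dc\big(T,\cN(\mu,V)\big)\le Cn^{-q/2}.\]
\item If $\mathbf p$ is strict, then
\[\dtv\big(T,\cN_\ZZ(\mu,V)\big)\le Cn^{-q/2}.\]
\item If $d\ge2$ or $q=1$, the distances in parts 1 and 2 are at least $cn^{-q/2}$. So is the normal approximation error of one standardised coordinate of $T$ for a fixed Schwartz test function. If $d=1$ and $q\ge2$, then for each $p_{q+2}$ the same holds for all but finitely many $p$.
\end{enumerate}
\end{theorem}

Note that $q/2>(q+2)/8$ for every $q\ge1$. The proof also gives a local limit theorem with an Edgeworth term; see \eqref{eq:llt}.

For $q=0$ the description of the limit uses the constants
\begin{equation}\label{eq:const}
P_k=\prod_{i=1}^kp_i^{\binom{k+1}{i+1}},\qquad
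\rho_m=\prod_{i=1}^mp_i^{\binom mi},\qquad
\lambda_k=1-\frac{\rho_{k+1}}p .
\end{equation}
Realise all the complexes $\xnp$ inside one complex on $\mathbb N$, and let $D_a$ be the number of neighbours of the vertex $a$ in $[a-1]$. The $D_a$ are independent Binomial$(a-1,p)$ variables. Define vectors $\bar T$ and $Y$ by
\[
\bar T_k=\frac{T_k}{\binom nk},\qquad
Y_k=P_k\sum_{a\ge1}\Big(\lambda_k^{D_a}-(1-\rho_k)^{a-1}\Big).
\]
Finally, put $A=\lceil\log^2n\rceil$ and let $T^\circ$ count only the critical simplices that meet $[A]$. Let $\mu^\circ$ and $V^\circ$ be its conditional mean and covariance matrix given the induced subcomplex $\mathbf X(A,\mathbf p)$.

\begin{theorem}\label{thm:B}
Let $q=0$.
\begin{enumerate}
\item We have $\EE|\bar T-Y|^2\le C/n$, and for every $h\in C^2(\RR^d)$,
\[|\EE h(\bar T)-\EE h(Y)|\le C(|h|_1+|h|_2)\,n^{-1}.\]
The order $n^{-1}$ is attained. No $T_k$ is asymptotically normal, and $\liminf_n\dc(T,\cN(\mu,V))>0$.
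\item If $1/\lambda_k$ is an integer, the law of $Y_k$ is singular continuous. This applies, for example, to the critical edges of the clique complex of $\mathbf G(n,\frac12)$.
\item If $\mathbf p$ is strict, then
\[
\EE\,\dtv\Big(\operatorname{Law}\big(T\mid\mathbf X(A,\mathbf p)\big),\ \cN_\ZZ(\mu^\circ,V^\circ)\Big)\le Cn^{-1/2}.
\]
The same bound holds with $\dc$ and $\cN(\mu^\circ,V^\circ)$.
\end{enumerate}
\end{theorem}

These results calibrate a goodness-of-fit test for a given $\mathbf p$, because ellipsoids are convex. For $q\ge1$, the statistic $(T-\mu)^{\top}V^{-1}(T-\mu)$ is within Kolmogorov distance $O(n^{-q/2})$ of $\chi^2_d$. For $q=0$ and strict $\mathbf p$, one replaces $(\mu,V)$ by $(\mu^\circ,V^\circ)$, and the error is $O(n^{-1/2})$.

\begin{remark}\label{rem:error}
Theorem \ref{thm:B}(1) contradicts the case $k'=0$ of \cite[Theorem 1.2(2)]{TNR} and its clique complex version \cite[Theorem 1.3]{TNRclique}. Theorem \ref{thm:A}(3) contradicts the smooth rate stated in \cite{TNR} for $k'\ge1$. (We refer throughout to the arXiv versions.)

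The proof in \cite[Section 6.2]{TNR} fixes a simplex $s$ and a vertex $b$. It bounds by $O(n^{j-q-1})$ the number of $j$-simplices with least vertex $b$ that share at least $q+1$ vertices with $s$. For $b=\min s$ this number has order $n^{j-q}$, and these are the terms that dominate the variance. For $q=0$ the obstruction is also visible from the moment estimates in \cite{TNR}: the variable $T_k$ is nonnegative, and its standard deviation is at least a constant multiple of its mean.
\end{remark}

\subsection*{Related work}

The model $\xnp$ was studied systematically by Costa and Farber \cite{CF}. The lexicographical matching goes back to Kahle \cite{Kahle}, and Bauer and Rathod \cite{BR} estimated its expected number of critical simplices in $\xnp$. The closest works are \cite{TNR,TNRclique}. We take from them the formula \eqref{eq:I} and the dependency graph. The limiting covariance for these counts was computed in \cite{TNR}; we rederive it in a form that shows it is positive definite. We do not revisit the subcomplex counts or the maximum likelihood estimator treated there.

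Cumulant bounds for dependency graphs are due to Janson \cite{Janson} and, with sharp growth in the order, to F\'eray, M\'eliot and Nikeghbali \cite{FMN}. We prove the version we need by Dobrushin's induction for polymer models; see \cite{SS}. Fang \cite{Fang} gives convex set bounds for decomposable vectors in terms of a uniform bound on the summands. Such a bound does not reflect the fact that most of our summands vanish with overwhelming probability.

Local limit theorems for subgraph counts appear in \cite{GK,Berk,SSZ,CHZ}. They do not cover critical simplices, which depend on the order of the vertices and on unboundedly many vertices outside the simplex. We do use an idea of Berkowitz \cite[Theorem 3]{Berk}, in Lemma \ref{lem:taylor}. The singularity proof follows the argument of Erd\H{o}s for Bernoulli convolutions \cite{Erdos}.

\subsection*{Organisation and notation}

Section \ref{sec:prelim} describes the model and the matching, and Section \ref{sec:tools} collects general probabilistic tools. Section \ref{sec:high} bounds the characteristic function of $T$ at high frequencies. Theorems \ref{thm:A} and \ref{thm:B} are proved in Sections \ref{sec:A} and \ref{sec:B}. Appendix \ref{app} contains a computation needed for the lower bounds.

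Unless stated otherwise, positive constants $c,C$ depend only on $\mathbf p$ and $K$, and $n$ is large. We write $[a,b]=\{a,\dots,b\}$ for intervals of indices, $[n]=[1,n]$, and $s_-=s\setminus\{\min s\}$. The largest supremum norm of an $m$-th order partial derivative of $h$ is $|h|_m$. The distance from $y\in\RR$ to $2\pi\ZZ$ is $\|y\|$. The vector $Z$ is standard normal with density $\phi$, and $\succeq$ is the positive semidefinite order.

\section{Topological preliminaries}\label{sec:prelim}

\subsection{First definitions}

For finite $\alpha\subset\mathbb N$ with $|\alpha|\ge2$, let $\xi_\alpha$ be independent Bernoulli$(p_{|\alpha|-1})$ variables. For a nonempty finite set $s$ and $i\notin s$, put
\[
\chi(s)=\prod_{\alpha\subseteq s,\ |\alpha|\ge2}\xi_\alpha,\qquad
\chi(i,s)=\prod_{\varnothing\ne\beta\subseteq s}\xi_{\beta\cup\{i\}}.
\]
The complex $\xnp$ consists of the nonempty $s\subseteq[n]$ with $\chi(s)=1$. The dimension of $s$ is $|s|-1$. In the notation \eqref{eq:const}, which we use for all $q$, we have $\EE\chi(s)=P_{|s|-1}$ and $\EE\chi(i,s)=\rho_{|s|}$. Moreover,
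\begin{equation}\label{eq:rho}
1=\rho_q>\rho_{q+1}=p>\rho_{q+2}>\dots>\rho_{K+1}>0 .
\end{equation}
In particular, $\lambda_{q+1},\dots,\lambda_K$ are distinct points of $(0,1)$. Put $\vartheta=1-\rho_{K+1}\in(0,1)$.

\subsection{Discrete Morse theory}

The \emph{lexicographical matching} pairs a simplex $s$ with $s\cup\{i\}$, where $i<\min s$ is the least vertex for which this union is a simplex, whenever such a vertex exists. A simplex is \emph{critical} if it lies in no pair.

Thus a simplex $s$ with $|s|\ge2$ and $\min s=a$ is critical exactly when no $i<a$ extends $s$ but some $i<a$ extends $s_-$. Since $\chi(i,s)\le\chi(i,s_-)$, the indicator that $s$ is a critical simplex is
\begin{equation}\label{eq:I}
I_s=\chi(s)\Big[\prod_{i<a}\big(1-\chi(i,s)\big)-\prod_{i<a}\big(1-\chi(i,s_-)\big)\Big].
\end{equation}
We partition the variables into independent \emph{blocks} $\eta_\beta=(\xi_{\beta\cup\{i\}})_{i<\min\beta}$. A block is deterministic if $|\beta|\le q$.

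\begin{lemma}\label{lem:basic}
Let $s$ have dimension $k\in[q+1,K]$ and least element $a$.
\begin{enumerate}
\item $I_s$ is a function of the blocks $\eta_\beta$ with $\beta\subseteq s$, and $\EE I_s\le\vartheta^{a-1}$.
\item Let $a\in\beta\subseteq s$ with $|\beta|=q+1$, and let $D\sim\mathrm{Binomial}(a-1,p)$ be the number of ones in $\eta_\beta$. Then
\[\EE[I_s\mid\eta_\beta]=P_k\big(\lambda_k^D-(1-\rho_k)^{a-1}\big).\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion is read off from \eqref{eq:I}. In each product there, $\chi(s)$ and the factors indexed by different $i$ are independent. Hence $\EE I_s\le(1-\rho_{k+1})^{a-1}$. The block $\eta_\beta$ enters only the first product, and $\EE[\chi(i,s)\mid\eta_\beta]=\xi_{\beta\cup\{i\}}\rho_{k+1}/p$.
\end{proof}

\section{Probabilistic tools}\label{sec:tools}

\subsection{Sums of rarely occurring indicators}

A \emph{dependency graph} for a family of random variables is a graph on its index set such that disjoint subfamilies with no edge between them are independent. We write $N[\cdot]$ for closed neighbourhoods.

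\begin{lemma}\label{lem:zero}
Let $(I_s)$ be any finite family of indicators with a dependency graph. On the set of complex vectors $(z_s)$ with $\max_s\sum_{t\in N[s]}|z_t|<1/40$, the function $\EE\exp(\sum z_sI_s)$ has a holomorphic logarithm of modulus at most $8\sum|z_s|\,\EE I_s$.
\end{lemma}

\begin{proof}
Put $u_s=e^{z_s}-1$, so that $|u_s|\le2|z_s|$ and $\sum_{t\in N[s]}|u_t|\le1/20$. Let $M(B)=\EE\prod_{t\in B}(1+u_tI_t)$. We show by induction on $|B|$ that $M(B)\ne0$ and
\begin{equation}\label{eq:ratio}
\big|M(B)/M(B\setminus\{s\})-1\big|\le2|u_s|\,\EE I_s\qquad(s\in B).
\end{equation}
Expand the product, and sort the terms containing $s$ by the connected component $H$ of $s$. This gives
\[
M(B)-M(B\setminus\{s\})=\sum_{\substack{s\in H\subseteq B\\H\text{ connected}}}\EE\Big[\prod_{t\in H}u_tI_t\Big]M(B\setminus N[H]).
\]
By induction,
\[
\big|M(B\setminus N[H])/M(B\setminus\{s\})\big|\le\prod_{t\in N[H]}(1-2|u_t|)^{-1}\le e^{|H|/5}.
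\]
Put $x_t=e^{1/5}|u_t|$, and let $f_s^{(m)}$ be the sum of $\prod_{t\in H}x_t$ over connected $H\ni s$ with $|H|\le m$. Each component of $H\setminus\{s\}$ contains a neighbour of $s$, so
\[f_s^{(m+1)}\le x_s\prod_{t\in N[s]}\big(1+f_t^{(m)}\big).\]
Since $\exp(\frac32e^{1/5}/20)<\frac32$, it follows that $f_s^{(m)}\le\frac32x_s\le2|u_s|$ for all $m$. Together with $\EE\prod_{t\in H}I_t\le\EE I_s$, this proves \eqref{eq:ratio}. Now add the indices one at a time and sum the principal logarithms of the ratios.
\end{proof}

\subsection{From cumulants to normal approximation}

\begin{definition}
A random vector $W\in\RR^d$ is \emph{$\Delta$-regular} if, for complex $|z|<\Delta$,
\[
\EE e^{z\cdot W}=\exp\Big(\tfrac12z\cdot z+\sum_{m\ge3}L_m(z)\Big),
\]
where $L_m$ is a homogeneous polynomial of degree $m$ with $|L_m(z)|\le|z|^m\Delta^{2-m}$.
\end{definition}

This property is preserved when $\Delta$ is decreased, and when $W$ is replaced by $v\cdot W$ for a unit vector $v$.

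\begin{lemma}\label{lem:reg}
Suppose that $\log\EE e^{z\cdot S}$ is holomorphic with modulus at most $N$ for $|z|<1$. Suppose also that $\Cov(S)\succeq\gamma N\Id$, where $0<\gamma\le1$. Then every affine image of $S$ with mean zero and identity covariance is $\gamma^{3/2}N^{1/2}$-regular.
\end{lemma}

\begin{proof}
By Cauchy's estimate on complex lines, the part of degree $m$ of the logarithm has modulus at most $N|z|^m$. After standardising, the bound becomes $N(\gamma N)^{-m/2}|z|^m$. For $m\ge3$ this is at most $(\gamma^{3/2}N^{1/2})^{2-m}|z|^m$.
\end{proof}

For a regular $W$, define
\[
Q(y)=\tfrac16\EE\big[(y\cdot W)^3-3|W|^2\,y\cdot W\big],\qquad\psi=(1+Q)\phi .
\]
The Fourier transform of $\psi$ is $e^{-|u|^2/2}(1+L_3(\ii u))$, and the coefficients of $Q$ are $O(\Delta^{-1})$. By equivalence of norms on symmetric $3$-tensors,
\begin{equation}\label{eq:Q}
\EE|Q(Z)|\asymp\sup_{|v|=1}|\EE(v\cdot W)^3|\le6/\Delta .
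\end{equation}
The next proposition is classical Fourier inversion, in the form that we need; compare \cite{BRR}.

\begin{proposition}\label{prop:fourier}
Let $W$ be $\Delta$-regular with $\Delta\ge8$. The following hold, with constants depending only on $d$ and, in part 1, on $h$.
\begin{enumerate}
\item For a Schwartz function $h$, we have $\EE h(W)=\int h\psi+O(\Delta^{-2})$.
\item $\dc(W,Z)\le C/\Delta$.
\item Let $S=\mu+V^{1/2}W$ take values in $\ZZ^d$, with $V\succeq\Delta^2\Id$. Suppose that $|\EE e^{\ii t\cdot S}|\le\Delta^{-2}(\det V)^{-1/2}$ whenever $t\in[-\pi,\pi]^d$ and $|V^{1/2}t|\ge\Delta/8$. Then, with $y_x=V^{-1/2}(x-\mu)$,
\[
\sup_{x\in\ZZ^d}\big|\sqrt{\det V}\,\PP(S=x)-\psi(y_x)\big|\le C\Delta^{-2},
\qquad
\dtv\big(S,\cN_\ZZ(\mu,V)\big)=\tfrac12\EE|Q(Z)|+O(\Delta^{-3/2}).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For real $|u|\le\Delta/8$ we have $\sum_{m\ge3}|L_m(\ii u)|\le\frac87|u|^3/\Delta\le|u|^2/7$. Expanding the exponential gives
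\begin{equation}\label{eq:cf}
\big|\EE e^{\ii u\cdot W}-e^{-|u|^2/2}(1+L_3(\ii u))\big|\le C\Delta^{-2}e^{-|u|^2/4}.
\end{equation}
Part 1 follows by Fourier inversion of $h$. Put $R=\Delta^{1/(2d)}$. Each moment of $W$ is bounded uniformly in $\Delta$, so $\PP(|W|>R/2)=O(\Delta^{-2})$.

For part 2, take an independent symmetric vector $\zeta$ with a Schwartz density and with characteristic function supported in the unit ball. Put $\varepsilon=8/\Delta$. By \eqref{eq:cf} and $\EE e^{\ii\varepsilon u\cdot\zeta}=1+O(\varepsilon^2|u|^2)$, the densities of $W+\varepsilon\zeta$ and $Z+\varepsilon\zeta$ are uniformly within $C\Delta^{-2}$ of $\psi$ and $\phi$. Integrating over $|y|\le R$ and adding the tails gives
\[\dtv(W+\varepsilon\zeta,Z+\varepsilon\zeta)\le C/\Delta .\]
Fix $r$ with $\PP(|\zeta|\le r)\ge3/4$. Take a convex set that nearly attains $\delta=\dc(W,Z)$. Test the smoothed laws on its outer or inner $r\varepsilon$-parallel set, according to the sign of the discrepancy. The $2r\varepsilon$-neighbourhood of the boundary of a convex set has Gaussian measure $O(\varepsilon)$ \cite[Section 3]{BRR}. Conditioning on $\zeta$ therefore gives $\frac34\delta-\frac14\delta-C\varepsilon\le C/\Delta$, as required.

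For part 3, the ball $|u|\le\Delta/8$ lies in $V^{1/2}[-\pi,\pi]^d$. The first bound follows from \eqref{eq:cf}, the hypothesis, and the identity
\[
\sqrt{\det V}\,\PP(S=x)=(2\pi)^{-d}\int_{V^{1/2}[-\pi,\pi]^d}e^{-\ii u\cdot y_x}\,\EE e^{\ii u\cdot W}\,du .
\]
The cells $B_x=y_x+V^{-1/2}[-\frac12,\frac12)^d$ tile $\RR^d$. They have volume $(\det V)^{-1/2}$, diameter $O(1/\Delta)$ and centroid $y_x$. Expand $\phi$ to second order on $B_x$, and note that $|Q|\phi$ has Lipschitz constant $O(1/\Delta)$. This gives
\[
|\PP(S=x)-\PP(Z\in B_x)|=\int_{B_x}|Q|\phi+O\big(\Delta^{-2}\operatorname{vol}B_x\big).
\]
Summing over $|y_x|\le R$ produces an error $O(\Delta^{-3/2})$. The other cells contribute $O(\Delta^{-2})$.
\end{proof}

\subsection{Nearly linear polynomials}

\begin{lemma}\label{lem:taylor}
Let $x_1,\dots,x_m$ be independent Bernoulli$(p')$ variables, with $0<p'<1$. Let $F=\sum_{\mathcal S}c_{\mathcal S}\prod_{i\in\mathcal S}(x_i-p')$ be real of degree at most $D$, and suppose that $\varrho^2:=\sum_{|\mathcal S|\ge2}c_{\mathcal S}^2\le1$. Then for every integer $\ell\ge2$,
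\[
|\EE e^{\ii F}|\le C\Big(m^{D\ell}\exp\Big(-c\sum_i\|c_{\{i\}}\|^2\Big)+\varrho^\ell\Big),
\]
where $c=c(p')$ and $C=C(p',D,\ell)$.
\end{lemma}

\begin{proof}
Let $R$ be the part of $F$ of degree at least two. Replace $e^{\ii R}$ by its Taylor polynomial of degree $\ell-1$. The error is at most $\EE|R|^\ell$. Hypercontractivity \cite[Theorem 10.21]{OD} gives $\EE|R|^\ell\le C(\EE R^2)^{\ell/2}\le C\varrho^\ell$.

The Taylor polynomial is a sum of $O(m^{D\ell})$ terms, each bounded by one and involving at most $D\ell$ variables. In each term, integrate out the other variables and use $|\EE e^{\ii yx_i}|\le e^{-c\|y\|^2}$. The omitted factors cost at most $e^{c\pi^2D\ell}$.
\end{proof}

\section{Critical simplex counts at high frequencies}\label{sec:high}

In this section $\mathbf p$ is strict and $\bar q=\max(q,1)$. The idea is to vary only the variables $\xi_{\{i_0,a\}\cup J}$, where $i_0<a$ are two fixed early vertices. The effect of such a variable on $T_k$ decays geometrically in the number of other vertices below $a$ that extend $\{a\}\cup J$. The ratio is different for each $k$, which prevents cancellation between dimensions.

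Let $\cF=\sigma(\xi_\alpha:\alpha\subseteq[A])$, and write $\PP_\cF$ and $\EE_\cF$ for conditioning on $\cF$. The conditional law of $\xnp$ given $\cF$ depends only on $\mathbf X(A,\mathbf p)$.

Let $a(h)$ be the least vertex with more than $h$ smaller neighbours. If $q\ge1$, then $a(h)=h+2$. If $q=0$, Chernoff's bound for the independent variables $D_{m+1},\dots,D_{2m}$ gives
\begin{equation}\label{eq:ah}
\PP(a(h)>2m)\le e^{-pm^2/8}\qquad(m\ge2h/p).
\end{equation}
Call an outcome \emph{favourable} if $a(h)\le\frac5p(h+\log^{2/3}n)$ for all integers $0\le h\le\log n$. This event belongs to $\cF$. It is certain if $q\ge1$, and it has probability $1-n^{-\omega(1)}$ if $q=0$.

\subsection{The effect of a single variable}

Fix $j\in[\bar q,K]$ and $t=(t_{q+1},\dots,t_K)\in\RR^d$, with the convention $t_q=0$. Let $F$ be either $t\cdot T$ or $t\cdot T^\circ$. Put $\theta=\max_{k\ge j}|t_k|n^{k-j}$ and, with $0^0=1$,
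\[
g(h)=\sum_{k=j}^Kg_k\nu_k^h,\qquad
g_k=t_k\binom{n-A-j}{k-j}\frac{P_k\,\rho_{k+1}}{P_j\,\rho_{j+1}},\qquad
\nu_k=1-\frac{\rho_{k+1}}{\rho_{j+1}} .
\]
Then $g_j=t_j$ and $\max_k|g_k|\asymp\theta$. By \eqref{eq:rho}, $0=\nu_j<\nu_{j+1}<\dots<\nu_K<1$.

\begin{lemma}\label{lem:vand}
There is $h\in[0,K-j]$ with $|g(h)|\ge c\theta$. If $|t_j|\le\pi$, there is an integer $0\le h\le C\log(2+\theta)$ with $\|g(h)\|\ge c\min(\theta,1)$.
\end{lemma}

\begin{proof}
The first claim follows from the invertibility of the Vandermonde matrix of the $\nu_k$. For the second, put $g^+(h)=\sum_{k>j}|g_k|\nu_k^h$. If $g^+(0)\le1$, then $|g(h)|\le\pi+1$ for all $h$. Hence $\|g(h)\|\ge|g(h)|/2$, and the first claim suffices.

Otherwise, let $h_0\ge1$ be least with $g^+(h_0)\le1$. Then $h_0\le C\log(2+\theta)$ and $g^+(h_0)\ge\nu_{j+1}$. The Vandermonde matrix of $\nu_{j+1},\dots,\nu_K$ now gives $h\in[h_0,h_0+K-j-1]$ with $c\le|g(h)|\le1$.
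\end{proof}

Condition on $\cF$. Fix $h\ge0$ and a vertex $a\le A$ with more than $h$ smaller neighbours, the least of which is $i_0$. For each $j$-subset $J$ of $[A+1,n]$ we use the following notation.
\begin{itemize}
\item $x_J=\xi_{\{i_0,a\}\cup J}$, a Bernoulli variable with parameter $p_{j+1}\in(0,1)$.
\item $\partial_JF=F|_{x_J=1}-F|_{x_J=0}$. For a family $\mathcal S$ of such sets, $\partial_{\mathcal S}=\prod_{J\in\mathcal S}\partial_J$.
\item $\omega_J$ is the family of all $\xi_\alpha$, other than $x_J$, with $\alpha\subseteq[a]\cup J$ and $\alpha\cap J\ne\varnothing$. It contains none of the variables $x_{J'}$.
\item $J$ is \emph{good} if $\xi_\alpha=1$ for all $\alpha\subsetneq\{i_0,a\}\cup J$, and exactly $h$ vertices $i\in[a-1]\setminus\{i_0\}$ satisfy $\chi(i,\{a\}\cup J)=1$. Goodness is determined by $\omega_J$.
\end{itemize}

\begin{lemma}\label{lem:infl}
The following hold uniformly in $t$, $h$, $a$ and the conditioning.
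\begin{enumerate}
\item The probability $\pi_*=\PP_\cF(J\text{ is good})$ does not depend on $J$, and $\pi_*\ge c^a$.
\item If a nonempty family $\mathcal S$ covers $u$ vertices, then $|\partial_{\mathcal S}F|\le C\theta n^{j-u}$. If $u>K$, then $\partial_{\mathcal S}F=0$.
\item When $J$ is good, $\EE_\cF[\partial_JF\mid\omega_J]=-g(h)+O(\theta A/n)$.
\item With $\PP_\cF$-probability $1-O(e^{-cn^{1/3}})$, every good $J$ satisfies $|\partial_JF+g(h)|\le2\theta n^{-1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the smaller neighbours $i\ne i_0$ of $a$, the variables $\chi(i,\{a\}\cup J)$ are conditionally independent with mean $\rho_{j+1}/p_1\in(0,1)$. For non-neighbours they vanish. The first condition for goodness is independent of these variables and has constant probability. This proves part 1.

The variable $x_J$ lies in the block $\eta_{\{a\}\cup J}$. Hence $\partial_{\mathcal S}I_s=0$ unless $s$ contains $a$ and all $u$ covered vertices. There are at most $n^{k-u}$ such sets of dimension $k\ge u$, and none of smaller dimension. This proves part 2.

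Among the sets $s\supseteq\{a\}\cup J$, those containing a second vertex of $[A]$ contribute $O(\theta A/n)$ to $\partial_JF$. There are $\binom{n-A-j}{k-j}$ others of dimension $k$. For each of these, \eqref{eq:I} gives
\[
\partial_JI_s=-\chi(s)\,\partial_J\chi(i_0,s)\prod_{i<a,\ i\ne i_0}\big(1-\chi(i,s)\big).
\]
Given $\omega_J$, with $J$ good, the three factors are independent. Their means are $P_k/P_j$, $\rho_{k+1}/\rho_{j+1}$ and $\nu_k^h$. This proves part 3.

Given $\omega_J$, every undetermined variable in these main terms involves a vertex of $[A+1,n]\setminus J$. Group the variables by the largest such vertex $v$. Changing one group affects only sets $s\ni v$, and so changes the sum of the main terms by $O(\theta/n)$. By the bounded differences inequality, a deviation exceeding $\theta n^{-1/3}$ has probability at most $2e^{-cn^{1/3}}$. A union bound over $J$ proves part 4.
\end{proof}

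\subsection{Decay of the characteristic function}

\begin{proposition}\label{prop:high}
Let $t\in[-\pi,\pi]^d$ satisfy $U:=\max_k|t_k|n^k\ge n^{\bar q-1/4}$, and let $F$ be $t\cdot T$ or $t\cdot T^\circ$. Then for every $M$, uniformly in $t$ and in favourable outcomes,
\[|\EE_\cF e^{\ii F}|\le C_Mn^{-M}.\]
\end{proposition}

\begin{proof}
\emph{Choice of scale.} Let $\epsilon\in(0,\frac1{10}]$ be a constant, fixed below. Take the least $j\ge\bar q$ with $U\le n^{j+\epsilon}$. Then $j\le K$. If $j>\bar q$, then $U>n^{j-1+\epsilon}>\pi n^{j-1}$. So in every case the maximum defining $U$ is attained at some $k\ge j$, and $\theta=Un^{-j}\le n^\epsilon$. Put $\theta_1=\min(\theta,1)$. Either $j=\bar q$ and $\theta\ge n^{-1/4}$, or $j\ge2$ and $\theta\ge n^{-1+\epsilon}$. In both cases $n^j\theta_1^2\ge n^{2\epsilon}$.

Choose $h$ from the second claim of Lemma \ref{lem:vand}, and let $a=a(h)$. If $\epsilon$ is small, then $h\le\log n$. Favourability then gives $a\le A$ and
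\[\pi_*\ge c^a\ge n^{-o(1)}(2+\theta)^{-C_1},\]
where $C_1$ does not depend on $\epsilon$. We also require $C_1\epsilon\le\frac1{10}$. Treating $\theta\le1$ and $\theta>1$ separately, we obtain
\begin{equation}\label{eq:H}
\pi_*\ge n^{-1/10-o(1)},\qquad H:=\pi_*n^j\theta_1^2\ge n^{2\epsilon-o(1)} .
\end{equation}

\emph{Choice of variables.} Let $G$ be the number of good sets. Its conditional mean is $\pi_*\binom{n-A}j$. Changing all variables with a given largest vertex changes $G$ by at most $n^{j-1}$. By bounded differences, $G\ge c\pi_*n^j$ except with probability $\exp(-c\pi_*^2n)=n^{-\omega(1)}$. On this event, \eqref{eq:H} shows that $m:=\lceil n^\epsilon\theta_1^{-2}\rceil\le G$.

A uniformly random family of $m$ good sets contains a given family of two or more sets with probability at most $(m/G)^2$. For $u\le K$, there are $O(n^u)$ families covering exactly $u$ vertices. Hence we can choose a family $\mathcal J$ of $m$ good sets, as a function of the $\omega_J$ alone, such that
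\begin{equation}\label{eq:J}
\sum_{\substack{\mathcal S\subseteq\mathcal J,\ |\mathcal S|\ge2\\|\bigcup\mathcal S|\le K}}\big(\theta n^{j-|\bigcup\mathcal S|}\big)^2
\le C\Big(\frac mG\Big)^2\theta^2\sum_{u=j+1}^Kn^{2j-u}
\le\frac{Cn^{2\epsilon}(\theta/\theta_1)^2}{\pi_*Hn}\le n^{-1/2}.
\end{equation}

\emph{Conclusion.} Reveal every variable except the $x_J$ with $J\in\mathcal J$. These remain independent Bernoulli$(p_{j+1})$ variables, and $F$ is a polynomial in them of degree at most $\binom Kj$. Its coefficients $c_{\mathcal S}$ in Lemma \ref{lem:taylor} are the conditional means of $\partial_{\mathcal S}F$. By \eqref{eq:J} and Lemma \ref{lem:infl}(2), $\varrho^2\le Cn^{-1/2}$.

By Markov's inequality, except with probability $n^{-\omega(1)}$, the event in Lemma \ref{lem:infl}(4) has conditional probability at least $1-1/n$. Since $|\partial_JF|\le C\theta$, we then have $c_{\{J\}}=-g(h)+O(\theta n^{-1/3})$ for all $J\in\mathcal J$. The error is $o(\theta_1)$, so
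\[\sum_{J\in\mathcal J}\|c_{\{J\}}\|^2\ge cm\theta_1^2\ge cn^\epsilon .\]
Apply Lemma \ref{lem:taylor} with $\ell\ge4M$, and average over the revealed variables.
\end{proof}

\section{Critical simplex counts over a complete skeleton}\label{sec:A}

In this section $q\ge1$. By Lemma \ref{lem:basic}, joining $s$ and $s'$ when $|s\cap s'|\ge q+1$ defines a dependency graph for the $I_s$.

\subsection{Moments and the limiting covariance}

Let $D_a\sim\mathrm{Binomial}(a-1,p)$ and $b_k=P_k/(k-q)!$. For fixed $k$, write $r=\rho_{k+1}$ and $\lambda=\lambda_k$, and put
\[
y_0=(1-r)^3,\quad y_1=(1-r)(1-p+p\lambda^2),\quad y_2=(1-r)^2-r\lambda^2,\quad y_3=1-p+p\lambda^3,
\]
\[
\Theta_k=\frac1{1-y_3}-\frac3{1-y_1}+\frac2{1-y_0}
+3\left(\binom kq-1\right)\left(\frac1{1-y_2}-\frac2{1-y_1}+\frac1{1-y_0}\right).
\]

\begin{lemma}\label{lem:mom}
For $k,l\in[q+1,K]$,
\[
\frac{\Cov(T_k,T_l)}{n^{k+l-q}}\to\Gamma_{kl}:=\frac{b_kb_l}{q!}\sum_{a\ge1}\Cov\big(\lambda_k^{D_a},\lambda_l^{D_a}\big),
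\qquad
\frac{\EE(T_k-\EE T_k)^3}{n^{3k-2q}}\to\frac{b_k^3}{q!}\,\Theta_k .
\]
The matrix $\Gamma$ is positive definite.
\end{lemma}

\begin{proof}
Let $m\in\{2,3\}$. Expand the central moment as a sum over tuples $(s_1,\dots,s_m)$, with dimensions $k_i$ and minima $a_i$. A term vanishes unless the tuple is connected in the dependency graph, and it always has modulus at most $2\vartheta^{\max a_i-1}$.

A connected tuple covers at most $e+1$ vertices, where $e=\sum k_i-(m-1)q$. For given minima there are thus $O(n^e)$ connected tuples. All but $O(n^{e-1})$ of them have a common minimum $a$ and cover exactly $e+1$ vertices. By dominated convergence, it suffices to treat such tuples for fixed $a$ and then to sum over $a$.

For $m=2$, the two sets meet in a $(q+1)$-set $\beta\ni a$. The number of pairs is asymptotic to $n^{e}/(q!(k-q)!(l-q)!)$. The only shared random block is $\eta_\beta$, so Lemma \ref{lem:basic}(2) gives the first limit.

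For $m=3$, relabel so that $s_2$ is adjacent to both other sets. Then $\beta=s_1\cap s_2$ and $\beta'=s_3\cap s_2$ have size $q+1$ and contain $a$, while $s_1\setminus s_2$ and $s_3\setminus s_2$ are disjoint. The number of ordered triples with $\beta=\beta'$ is asymptotic to $n^e/(q!(k-q)!^3)$. Each of them contributes
\[P_k^3\,\EE\big(\lambda^{D_a}-\EE\lambda^{D_a}\big)^3=P_k^3\big(y_3^{a-1}-3y_1^{a-1}+2y_0^{a-1}\big).\]

If $\beta\ne\beta'$, the middle set is unique, and there are asymptotically $3(\binom kq-1)$ times as many triples. Write $(\xi_i)_{i<a}$ and $(\xi_i')_{i<a}$ for the independent blocks $\eta_\beta$ and $\eta_{\beta'}$. Given these blocks, the three indicators are independent. Up to additive constants, their conditional means are
\[
P_k\prod_{i<a}\lambda^{\xi_i},\qquad P_k\prod_{i<a}\big(1-\xi_i\xi_i'\,r/p^2\big),\qquad P_k\prod_{i<a}\lambda^{\xi_i'}.
\]
Each factor has mean $1-r$. Moreover,
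\[
\EE\big[\lambda^{\xi_i+\xi_i'}(1-\xi_i\xi_i'r/p^2)\big]=y_2,\qquad
(1-r)\,\EE\big[\lambda^{\xi_i}(1-\xi_i\xi_i'r/p^2)\big]=y_1 .
\]
So each such triple contributes $P_k^3(y_2^{a-1}-2y_1^{a-1}+y_0^{a-1})$. Summing over $a$ gives the second limit.

Finally, suppose that $v^\top\Gamma v=0$. The term $a=d+1$ shows that $\sum_kv_kb_k\lambda_k^h$ is constant on $h\in[0,d]$. Since $1,\lambda_{q+1},\dots,\lambda_K$ are distinct, $v=0$.
\end{proof}

The proof of the next lemma is a computation, given in Appendix \ref{app}.

\begin{lemma}\label{lem:theta}
If $q=1$, then $\Theta_2>0$. If $q\ge2$ and $d\ge2$, then $\Theta_{q+1}$ and $\Theta_{q+2}$ are not both zero. If $q\ge2$ and $p_{q+2}$ is fixed, then $\Theta_{q+1}$ vanishes on a finite nonempty set of values of $p$.
\end{lemma}

\subsection{Approximation theorem}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Every set has $O(n^{k-q})$ neighbours of dimension $k$, and $\EE T_k=O(n^k)$ by Lemma \ref{lem:basic}. Put $S_k=\delta n^{q-k}T_k$, with $\delta>0$ a small constant. By Lemma \ref{lem:zero}, $\log\EE e^{z\cdot S}$ is holomorphic and bounded by $n^q$ for $|z|<1$. By Lemma \ref{lem:mom}, $\Cov(S)=\delta^2n^q(\Gamma+o(1))$. Lemma \ref{lem:reg} now shows that $W=V^{-1/2}(T-\mu)$ is $\Delta$-regular with $\Delta=cn^{q/2}$. Part 1 follows from Proposition \ref{prop:fourier}(2) and the affine invariance of $\dc$.

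Next, $t^\top Vt\asymp\sum_kt_k^2n^{2k-q}$. Hence $V\succeq\Delta^2\Id$, and $|V^{1/2}t|\ge\Delta/8$ implies $\max_k|t_k|n^k\ge cn^q$. For strict $\mathbf p$, Proposition \ref{prop:high} therefore supplies the remaining hypothesis of Proposition \ref{prop:fourier}(3). We obtain
\begin{equation}\label{eq:llt}
\begin{gathered}
\sup_{x\in\ZZ^d}\Big|\sqrt{\det V}\,\PP(T=x)-\psi\big(V^{-1/2}(x-\mu)\big)\Big|\le Cn^{-q},\\
\dtv\big(T,\cN_\ZZ(\mu,V)\big)=\tfrac12\EE|Q(Z)|+O(n^{-3q/4}).
\end{gathered}
\end{equation}
With \eqref{eq:Q}, this proves part 2.

For part 3, use Lemma \ref{lem:theta} to choose $k$ with $\Theta_k\ne0$. The standardised count $W'=(T_k-\EE T_k)/\sqrt{\Var T_k}$ equals $v\cdot W$ for a unit vector $v$. By Lemma \ref{lem:mom}, $|\EE W'^3|\ge cn^{-q/2}$. The total variation lower bound follows from \eqref{eq:Q} and \eqref{eq:llt}.

Now take $h(y)=(y^3-3y)e^{-y^2}$. Proposition \ref{prop:fourier}(1), in dimension one, gives
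\[
\EE h(W')-\EE h(Z_1)=\tfrac16\,\EE W'^3\cdot\EE\big[(Z_1^3-3Z_1)^2e^{-Z_1^2}\big]+O(n^{-q}).
\]
This proves the smooth lower bound. After integration by parts, the left side has modulus at most $\dc(W,Z)\int|h'|$, which proves the convex lower bound.
\end{proof}

\begin{remark}
The exception in Theorem \ref{thm:A}(3) is necessary. If $d=1$, $\mathbf p$ is strict and $\Theta_{q+1}=0$, then \eqref{eq:llt} shows that the total variation distance is $o(n^{-q/2})$.
\end{remark}

\section{Critical simplex counts with random edges}\label{sec:B}

In this section $q=0$, so that $D_a$ is the number of ones in $\eta_{\{a\}}$.

\subsection{The limit law}

\begin{proof}[Proof of Theorem \ref{thm:B}(1)]
Write $Y_k=\sum_aY_{k,a}$, where $Y_{k,a}=P_k(\lambda_k^{D_a}-(1-\rho_k)^{a-1})$. For $s$ of dimension $k$ with minimum $a$, Lemma \ref{lem:basic} gives $Y_{k,a}=\EE[I_s\mid\eta_{\{a\}}]$. Put $\tilde I_s=I_s-Y_{k,a}$. Both $Y_{k,a}\ge0$ and $\tilde I_s$ have $L^2$ norm at most $\vartheta^{(a-1)/2}$. In particular, the series for $Y_k$ converges almost surely and in $L^2$. We have $\bar T_k-Y_k=R_k-R_k'$, where
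\[
R_k=\binom nk^{-1}\sum_{s\subseteq[n],\ |s|=k+1}\tilde I_s,\qquad R_k'=\sum_{a\ge1}w_aY_{k,a},
\]
and $w_a$ is the probability that a uniform $k$-subset of $[n]$ meets $[a]$. Since $k/n\le w_a\le ka/n$, we get $\EE R_k'^2\le Cn^{-2}$ and
\[
\EE Y_k-\EE\bar T_k=\EE R_k'\ge\frac kn\,\EE Y_{k,2}=\frac knP_k(\rho_k-\rho_{k+1})>0 .
\]
So the order $n^{-1}$ is attained by the coordinate functions.

If $s\cap s'\subseteq\{\min s\}$, then conditioning on $\eta_{\{\min s\}}$ and on the blocks of $s'$ gives $\EE\tilde I_s\tilde I_{s'}=0$. The same holds with $s$ and $s'$ exchanged. A nonzero term therefore requires $s_-\cap s_-'\ne\varnothing$, and for given minima there are $O(n^{2k-1})$ such pairs. Summing the geometric bounds gives $\EE R_k^2\le C/n$. Hence $\EE|\bar T-Y|^2\le C/n$.

By Taylor's formula, it remains to show that $|\EE[R_k\,\partial_kh(Y)]|\le C|h|_2/n$. Let $Y^{(s)}$ be $Y$ with the summands indexed by $b\in s_-$ deleted in every coordinate. It shares only the block $\eta_{\{\min s\}}$ with $I_s$, so $\EE[\tilde I_s\,\partial_kh(Y^{(s)})]=0$. By the Cauchy--Schwarz inequality,
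\[
|\EE[\tilde I_s\,\partial_kh(Y)]|\le C|h|_2\,\vartheta^{(\min s)/2}\sum_{b\in s_-}\vartheta^{b/2}.
\]
The sum of these bounds over $s$ is $O(|h|_2n^{k-1})$, as required.

Finally, $\Var Y_k\ge\Var Y_{k,2}>0$, so $\EE T_k/\sqrt{\Var T_k}$ has a finite limit. Thus $\cN(\mu,V)$ gives the half-space $\{x_k<0\}$ a probability bounded away from zero, whereas $T_k\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}(2)]
Let $b=1/\lambda_k\ge2$ and $S=\sum_ab^{-D_a}$. The characteristic function of $S$ at $2\pi b^m$ is $\prod_af_{a,m}$, where $f_{a,m}=\EE\exp(2\pi\ii\,b^{m-D_a})$. Because $b$ is an integer,
\[|1-f_{a,m}|\le2\pi\sum_{h>m}b^{m-h}\,\PP(D_a=h).\]
We have $\sum_a\PP(D_a=h)=1/p$ and $\sup_a\PP(D_a=h)=O(h^{-1/2})$. So $\sum_a|1-f_{a,m}|\le2\pi/p$, while $\sup_a|1-f_{a,m}|\to0$. Hence $\prod_a|f_{a,m}|\ge e^{-4\pi/p}$ for large $m$. By the Riemann--Lebesgue lemma, $S$ is not absolutely continuous.

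A convergent series of independent discrete variables is purely discrete, purely singular continuous or absolutely continuous. It is discrete only if the product of the largest atoms of its summands is positive. These are the theorems of Jessen--Wintner and L\'evy; see \cite{JW}. Here the largest atoms tend to zero, so $S$ is singular continuous, and so is $Y_k$. In the stated example, $\lambda_1=1-p_1p_2=\frac12$.
\end{proof}

\subsection{Conditional approximation theorem}

\begin{proof}[Proof of Theorem \ref{thm:B}(3)]
We have $\PP(T\ne T^\circ)\le Cn^K\vartheta^A=n^{-\omega(1)}$. So we may replace $T$ by $T^\circ$ and restrict to favourable outcomes. Condition on $\cF$.

\emph{The covariance.} Given $t\in\RR^d$, apply Lemma \ref{lem:infl} to $F=t\cdot T^\circ$, with $j=1$, with $a=a(K)$, and with $h$ from the first claim of Lemma \ref{lem:vand}. The families $(\omega_{\{v\}},x_{\{v\}})$ for $v>A$ are independent. Therefore
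\[
\Var_\cF F\ge\sum_{v=A+1}^n\Var_\cF\big(\EE_\cF[F\mid\omega_{\{v\}},x_{\{v\}}]\big)\ge(n-A)\,\pi_*\,p_2(1-p_2)\,(c\theta)^2 .
\]
Among the sets that meet $[A]$, join two when they share a vertex larger than $A$. This is a conditional dependency graph. It has $O(An^k)$ sets of dimension $k$, and each set has $O(An^{k-1})$ neighbours of dimension $k$. Counting adjacent pairs gives the upper bound in
\begin{equation}\label{eq:Vo}
\gamma\sum_kt_k^2n^{2k-1}\le t^\top V^\circ t\le CA^2\sum_kt_k^2n^{2k-1},\qquad\gamma=c_0^{\,a(K)},
\end{equation}
where $c_0\in(0,1)$ is a constant. For favourable outcomes, $\gamma\ge n^{-o(1)}$. By \eqref{eq:ah}, $\EE\gamma^{-3}<\infty$.

\emph{The approximation.} Put $S_k=\delta T_k^\circ/(An^{k-1})$, with $\delta$ small. By Lemma \ref{lem:zero}, $\log\EE_\cF e^{z\cdot S}$ is holomorphic and bounded by $n$ for $|z|<1$. By \eqref{eq:Vo} and Lemma \ref{lem:reg}, the vector $W=(V^\circ)^{-1/2}(T^\circ-\mu^\circ)$ is conditionally $n^{1/2-o(1)}$-regular. We take $\Delta=n^{2/5}$. Then $V^\circ\succeq\Delta^2\Id$, and $|(V^\circ)^{1/2}t|\ge\Delta/8$ implies
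\[\max_k|t_k|n^k\ge cn^{9/10}/A\ge n^{3/4}.\]
Propositions \ref{prop:high} and \ref{prop:fourier}(3) therefore apply. Together with \eqref{eq:Q} and \eqref{eq:Vo}, they bound the conditional total variation distance by
\begin{equation}\label{eq:condtv}
C\gamma^{-3/2}\sum_{k,l,m}n^{3/2-k-l-m}|\kappa_{klm}|+Cn^{-3/5},
\end{equation}
where $\kappa_{klm}$ is the conditional mixed third central moment of $T_k^\circ,T_l^\circ,T_m^\circ$.

\emph{Averaging.} Expand $\kappa_{klm}$ over connected triples $(s_1,s_2,s_3)$. For given minima $a_1,a_2,a_3\le A$, there are $O(n^{k+l+m-2})$ of them. Each term is at most $2\min_i\EE_\cF I_{s_i}$ in modulus, so its unconditional $L^2$ norm is at most $2\vartheta^{(\max a_i-1)/2}$. Hence $(\EE\kappa_{klm}^2)^{1/2}\le Cn^{k+l+m-2}$. By the Cauchy--Schwarz inequality, \eqref{eq:condtv} has expectation $O(n^{-1/2})$.

In standardised coordinates, rounding moves a point by at most $C(\gamma n)^{-1/2}$. It therefore changes the Gaussian probability of a convex set by $O((\gamma n)^{-1/2})$. Taking expectations gives the assertion for $\dc$.
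\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BR} U. Bauer and A. Rathod. Parameterized inapproximability of Morse matching. arXiv:2109.04529.
\bibitem{Berk} R. Berkowitz. A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527.
\bibitem{BRR} R. N. Bhattacharya and R. Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.
\bibitem{CHZ} A. Cohen Antonir, I. Hoshen and M. Zhukovskii. A local central limit theorem for clique counts in sparse random graphs. arXiv:2608.16882.
\bibitem{CF} A. Costa and M. Farber. Large random simplicial complexes, I. \emph{J. Topol. Anal.} 8 (2016).
\bibitem{Erdos} P. Erd\H{o}s. On a family of symmetric Bernoulli convolutions. \emph{Amer. J. Math.} 61 (1939).
\bibitem{Fang} X. Fang. A multivariate CLT for bounded decomposable random vectors with the best known rate. arXiv:1408.0508.
\bibitem{FMN} V. F\'eray, P.-L. M\'eliot and A. Nikeghbali. \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer, 2016.
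\bibitem{GK} J. Gilmer and S. Kopparty. A local central limit theorem for triangles in a random graph. \emph{Random Structures Algorithms} 48 (2016).
\bibitem{Janson} S. Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Ann. Probab.} 16 (1988).
\bibitem{JW} B. Jessen and A. Wintner. Distribution functions and the Riemann zeta function. \emph{Trans. Amer. Math. Soc.} 38 (1935).
\bibitem{Kahle} M. Kahle. Random geometric complexes. \emph{Discrete Comput. Geom.} 45 (2011).
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{SSZ} A. Sah, M. Sawhney and D. G. Zhu. Local limit theorem for joint subgraph counts. arXiv:2412.09535.
\bibitem{SS} A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.} 118 (2005).
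\bibitem{TNR} T. Tem\v{c}inas, V. Nanda and G. Reinert. Goodness-of-fit via count statistics in dense random simplicial complexes. arXiv:2309.14017 (2023). Journal version: \emph{Found. Data Sci.}, doi:10.3934/fods.2025013.
\bibitem{TNRclique} T. Tem\v{c}inas, V. Nanda and G. Reinert. Multivariate central limit theorems for random clique complexes. arXiv:2112.08922. Journal version: \emph{J. Appl. Comput. Topol.}, doi:10.1007/s41468-023-00146-5.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:theta}}\label{app}

Fix $k$ and put
\[
N=\binom kq,\qquad u=1-p,\qquad x=r/p=1-\lambda,\qquad\delta=ux,\qquad w=1-r=\lambda+\delta .
\]
Then $1-y_i=rv_i$, where
\[
v_0=1+w+w^2,\qquad v_1=1+w+w\lambda,\qquad v_2=1+w+\lambda^2,\qquad v_3=1+\lambda+\lambda^2 .
\]
With $M=w(1+2\lambda)+pr(1+\lambda)$, clearing denominators gives
\[
\frac1{v_3}-\frac3{v_1}+\frac2{v_0}=\frac{\delta xM}{v_0v_1v_3},\qquad
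\frac1{v_2}-\frac2{v_1}+\frac1{v_0}=-\frac{\delta^2(1+wx)}{v_0v_1v_2}.
\]
So $\Theta_k$ has the sign of $\Phi-3(N-1)u$, where
\[\Phi=\frac{v_2M}{v_3(1+wx)} .\]

We have $M<1+2\lambda$ and $v_2<2+\lambda^2$. Also $3v_3-(2+\lambda^2)(1+2\lambda)=(1-\lambda)(1+2\lambda^2)>0$. Hence $\Phi<3$. In the other direction, $v_2=v_3+\delta$ and $M=v_3+\delta\lambda-ur(1+\lambda)\ge v_3-\delta$. Therefore
\begin{equation}\label{eq:Phi}
\Phi\ge\frac{v_3-\delta^2}{1+wx}
=1+\frac{2\lambda^2-(u+u^2)x^2}{1+\lambda x+ux^2}.
\end{equation}
The middle expression exceeds $(1+\lambda-u^2)/(1+\lambda+u)\ge1-u$. Thus $1-u<\Phi<3$, and
\begin{equation}\label{eq:window}
\Theta_k>0\ \text{ if }\ u\le\frac1{3N-2},\qquad\Theta_k<0\ \text{ if }\ u\ge\frac1{N-1}.
\end{equation}
For fixed $p_{q+2}$, the quantity $\Theta_{q+1}$ is a rational function of $p$ with no poles in $(0,1)$. For $q\ge2$ it changes sign, by \eqref{eq:window}. This proves the last assertion of the lemma.

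From now on $\Phi$, $x$ and $\lambda$ refer to $k=q+1$, so that $N-1=q$ and $x\le p^{q+1}$. If $q=1$, then $v_3=3-3x+x^2$ and \eqref{eq:Phi} give
\[\Phi\ge\frac{3(1-x)}{1+x}\ge\frac{3(1-p^2)}{1+p^2}>3u .\]
Hence $\Theta_2>0$.

Suppose that $q\ge2$ and $\Theta_{q+1}=\Theta_{q+2}=0$. Then $\Phi=3qu$, and \eqref{eq:window} gives
\[\frac1{3q+1}<u<\frac2{q(q+3)} .\]
So either $q=2$ and $\frac17<u<\frac15$, or $q=3$ and $\frac1{10}<u<\frac19$. In both cases $x<\frac23$ and $u+u^2<0.24$. By \eqref{eq:Phi}, $\Phi>1$, that is, $u>1/(3q)$. This excludes $q=3$. For $q=2$ it gives $x<(5/6)^3<0.58$, and then
\[
\Phi\ge1+\frac{2(0.42)^2-0.24\,(0.58)^2}{1.25+0.2\,(0.58)^2}>1.2>6u ,
\]
which is a contradiction. \qed

\end{document}
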